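\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Median-of-Means among Convex Block Estimators:\\ A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine Majumdar's theorem that every convex block M-estimator with breakdown point $1/2$ has robustness constant at least $1/(1-2\varepsilon)$ when a fraction $\varepsilon$ of the blocks is corrupted. The theorem is false as stated: the median satisfies its hypotheses and has constant $1$. We replace it by an exact formula for the worst-case error of every estimator in the same class, proved by two evaluations of a derivative. The constant is always $1$ or $\infty$. Under the original hypotheses, the claimed bound holds for all $\varepsilon\in(0,1/2)$ if and only if the loss is differentiable at zero. Median-of-means is the only estimator in the class whose constant is finite for every $\varepsilon<1/2$. We also give a short proof, at full strength, of the accompanying robustness theorem for block-$L_p$ estimators, and show that their claimed equivalence to a trimmed oracle fails.
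\end{abstract}

\section{Introduction}

Median-of-means (MoM) estimation protects against heavy tails and outliers by averaging within blocks and taking a median across them; see \cite{LM} for a survey. Since the median minimises a sum of absolute deviations, it is natural to ask whether another loss would aggregate the block means better.

Majumdar \cite{M} studies this question deterministically. All but a fraction $\varepsilon$ of the block means lie within $r$ of the target, and the robustness constant $C(\hat t,\varepsilon)$ is the largest possible ratio of the error to $r$. The main impossibility theorem \cite[Theorem~3.3]{M} asserts that every convex block M-estimator $\hat t_\rho$ with breakdown point at least $1/2$ satisfies
\begin{equation}\label{eq:claim}
 C(\hat t_\rho,\varepsilon)\ge\frac1{1-2\varepsilon}
 \qquad\text{for every }\varepsilon\in(0,1/2).
\end{equation}

\emph{This statement is false, so it cannot be proved at full strength.} The median is a counterexample for every $\varepsilon$ (Lemma~\ref{lem:median}). Our first contribution is to prove the inequality in every case in which it holds, and to disprove it in all the others. Both follow from one identity (Theorem~\ref{thm:main}):
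\[
 \text{worst-case error at radius }r\;=\;r+d,
\]
where $d\in[0,\infty]$ is explicit and does not depend on $r$. Dividing by $r$ shows that the constant is $1$ if $d=0$ and $\infty$ otherwise. The simplification comes from leaving $r$ free. The six-step argument in \cite{M} sets $r=1$ and then tries to push a minimiser past $1/(1-2\varepsilon)$ using many blocks and distant outliers. The identity needs no rescaling or asymptotics, and holds for each number of blocks.

The tools are classical. Balancing the scores of good and bad observations is Huber's method for computing maximal bias \cite{H64}, and the breakdown point $1/2$ for bounded monotone scores is in \cite{H84}. The closest finite-sample result we know is due to Ke and Avella Medina \cite[Corollary~1]{KA}, who compute how far a given number of replacements can move an M-estimator with a differentiable convex loss. For such losses, $d$ is essentially their sensitivity at a constant sample. That a corner in the loss permits exact fitting is also known; see Nikolova \cite{N}. What we add is the application of these ideas to the constant of \cite{M}, and the resulting correction. None of the cited results is used in our proofs.

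Second, we treat the deterministic claims of \cite{M} for the losses $|u|^p$, $0<p\le1$. The robustness theorem \cite[Theorem~4.2]{M} is true, and follows from comparing the objective at two points. The oracle equivalence \cite[Theorem~5.2]{M} fails on five blocks.

\section{Model and block estimators}

We use the setting of \cite{M}, keeping track of the radius and the number of blocks.

\subsection{Block means and contamination}

Let $Z_1,\dots,Z_B\in\mathbb R$ be the block means. Fix $\varepsilon\in[0,1/2)$ and write
\[
 k=\lfloor\varepsilon B\rfloor,\qquad g=B-k=\lceil(1-\varepsilon)B\rceil .
\]
Thus $g>k$.

\begin{assumption}[Block contamination]\label{ass:data}
For a target $\mu\in\mathbb R$ and a radius $r>0$, at least $g$ indices $b$ satisfy $|Z_b-\mu|\le r$.
\end{assumption}

Such data are called \emph{admissible} for $(\mu,r)$. We designate exactly $g$ of these indices as good, and call the remaining $k$ indices bad.

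Let $E_B(\hat t,\varepsilon,r)$ be the supremum of $|\hat t(Z)-\mu|$ over all $\mu$ and all data admissible for $(\mu,r)$. If $\hat t$ is defined by minimisation, the supremum also runs over all minimisers. The robustness constants are
\begin{equation}\label{eq:C}
 C_B(\hat t,\varepsilon)=\sup_{r>0}\frac{E_B(\hat t,\varepsilon,r)}r,
 \qquad
 C(\hat t,\varepsilon)=\sup_{B\ge1}C_B(\hat t,\varepsilon).
\end{equation}
The second is the constant of \cite{M}, whose definition ranges over all finite configurations and all radii.

An estimator has \emph{breakdown point at least $1/2$} if, for every $\varepsilon<1/2$ and all sufficiently large $B$, the error $E_B(\hat t,\varepsilon,r)$ is finite for each $r$. No estimator tolerates $k\ge B/2$ bad blocks. Indeed, data with $\lfloor B/2\rfloor$ entries at $0$ and the rest at $M$ would then be admissible for both $\mu=0$ and $\mu=M$, with $M$ arbitrary.

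\subsection{Convex losses}

The following class is that of \cite[Assumption~3.2]{M}.

\begin{assumption}[Convex loss]\label{ass:loss}
The function $\rho:\mathbb R\to[0,\infty)$ is even and convex, with $\rho(0)=0$. Its derivative $\psi=\rho'$ exists away from zero and is positive on $(0,\infty)$.
\end{assumption}

The estimator $\hat t_\rho$ is any minimiser of
\[
 F_\rho(t)=\sum_{b=1}^B\rho(t-Z_b).
\]
Minimisers exist because $F_\rho$ is continuous and tends to infinity with $|t|$. The score $\psi$ is odd and nondecreasing, and $F_\rho'(t)=\sum_b\psi(t-Z_b)$ whenever $t$ is not a data point. The loss $\rho(u)=|u|$ belongs to the class and gives the median $\hat t_{\mathrm{MoM}}$.

\section{An exact result for convex block M-estimators}

We first compute the constant of the median, and then that of every other loss in the class.

\subsection{Median-of-means as a counterexample}

The upper bound below is the familiar fact that a median stays within the range of any strict majority of the data; see, for example, \cite{AD}.

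\begin{lemma}[Exact constant of the median]\label{lem:median}
For every estimator $\hat t$, every $B\ge1$, $\varepsilon\in[0,1/2)$ and $r>0$,
\[
 E_B(\hat t,\varepsilon,r)\ge r=E_B(\hat t_{\mathrm{MoM}},\varepsilon,r).
\]
In particular, the median has breakdown point $1/2$ and $C(\hat t_{\mathrm{MoM}},\varepsilon)=1$, so \eqref{eq:claim} is false.
\end{lemma}

\begin{proof}
The data $Z=(0,\dots,0)$ are admissible for both $\mu=r$ and $\mu=-r$, and any estimate is at distance at least $r$ from one of these targets. On the other hand, more than half of any admissible data lie in $[\mu-r,\mu+r]$, so every median lies there too.
\end{proof}

This example locates the error in \cite{M}. The proof there places the good blocks at $1$ and the bad blocks at a large $M$, and its Step~4 asserts that $F_\rho$ decreases on $(1,(1-2\varepsilon)^{-1})$. The derivative used has the wrong sign. For the absolute loss, the slope on $(1,M)$ is $g-k>0$.

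\subsection{The worst-case error of a convex loss}

Let $U$ be the set of distances at which $k$ bad blocks can balance the pull of $g$ good blocks:
\[
 U=\{u>0:\ g\psi(u)\le k\psi(v)\text{ for some }v>0\},
 \qquad d=\sup\bigl(U\cup\{0\}\bigr).
\]

\begin{theorem}[Exact error of convex block M-estimators]\label{thm:main}
Under Assumption~\ref{ass:loss}, for every $B\ge1$, $\varepsilon\in[0,1/2)$ and $r>0$,
\begin{equation}\label{eq:main}
 E_B(\hat t_\rho,\varepsilon,r)=r+d.
\end{equation}
Consequently, $C_B(\hat t_\rho,\varepsilon)=1$ if $U$ is empty, and $C_B(\hat t_\rho,\varepsilon)=\infty$ otherwise.
\end{theorem}

\begin{proof}
By translation, take $\mu=0$.

\medskip\noindent\textbf{Step 1: Lower bound.}
Placing all blocks at $r$ gives error $r$. Given $u\in U$ and a corresponding $v$, place $g$ blocks at $r$ and $k$ blocks at $r+u+v$. Then
\[
 F_\rho'(r+u)=g\psi(u)-k\psi(v)\le0,
\]
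so by convexity some minimiser is at least $r+u$.

\medskip\noindent\textbf{Step 2: Upper bound.}
Suppose $d<\infty$ and take any admissible data. If $t>r+d$ is not a data point, then with $v=\max_b|t-Z_b|$,
\[
 F_\rho'(t)\ge g\psi(t-r)-k\psi(v)>0,
\]
because $t-r\notin U$. So the continuous function $F_\rho$ is strictly increasing on $[r+d,\infty)$, and no minimiser exceeds $r+d$. By symmetry, none is below $-(r+d)$.

\medskip
This proves \eqref{eq:main}, and hence $C_B(\hat t_\rho,\varepsilon)=\sup_{r>0}(1+d/r)$.
\end{proof}

To compare the result with \eqref{eq:claim}, put
\[
 a=\lim_{u\downarrow0}\psi(u),\qquad
 A=\lim_{u\to\infty}\psi(u),\qquad
 \varepsilon_\rho=\frac a{a+A}\in[0,1/2],
\]
with $\varepsilon_\rho=0$ when $A=\infty$. The one-sided derivatives of $\rho$ at zero are $\pm a$, so $\rho$ is differentiable there exactly when $a=0$.

\begin{corollary}[Corrected impossibility theorem]\label{cor:main}
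Let $\rho$ satisfy Assumption~\ref{ass:loss}.
\begin{enumerate}
\item $C(\hat t_\rho,\varepsilon)=1$ for $0\le\varepsilon<\varepsilon_\rho$, and $C(\hat t_\rho,\varepsilon)=\infty$ for $\varepsilon_\rho<\varepsilon<1/2$.
\item If $\hat t_\rho$ has breakdown point at least $1/2$, then \eqref{eq:claim} holds if and only if $\rho$ is differentiable at zero.
\item $C(\hat t_\rho,\varepsilon)$ is finite for every $\varepsilon<1/2$ if and only if $\rho$ is a positive multiple of the absolute loss.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) If $\varepsilon<\varepsilon_\rho$, then $kA<ga$ for every $B$, so $U$ is empty. If $\varepsilon>\varepsilon_\rho$, then $kA>ga$ for large $B$, so $g\psi(u)<k\psi(v)$ for small $u$ and large $v$.

(2) If $A=\infty$, then $d=\infty$ whenever $k\ge1$. The breakdown hypothesis therefore forces $A<\infty$. By (1), statement \eqref{eq:claim} is equivalent to $\varepsilon_\rho=0$, which now means $a=0$.

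(3) By (1), finiteness for every $\varepsilon<1/2$ is equivalent to $\varepsilon_\rho=1/2$. This means $a=A$, that is, $\psi$ is constant on $(0,\infty)$.
\end{proof}

The corollary does not depend on how ties between minimisers are broken. The inequality $g\psi(u)<k\psi(v)$ in its proof is strict, and then \emph{every} minimiser in Step~1 exceeds $r+u$. The boundary case $\varepsilon=\varepsilon_\rho$ is decided by Theorem~\ref{thm:main} itself.

Two other possible repairs of \eqref{eq:claim} fail. Strict convexity is not enough: the loss $\rho(u)=|u|+\sqrt{1+u^2}-1$ has $a=1$ and $A=2$, so its constant is $1$ for all $\varepsilon<1/3$. Its breakdown point is $1/2$, because $g\psi(u)\to gA>kA$ makes $U$ bounded. Fixing the radius is not enough either. Huber's score, $\psi(u)=\min(u,h)$ for $u>0$, has $d=kh/g$. If $r$ is known and $h=r$, its worst-case error is $rB/g\le r/(1-\varepsilon)$.

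\section{The block-\texorpdfstring{$L_p$}{Lp} estimators and the trimmed oracle}

For $0<p\le1$, let $\hat t_p$ be any global minimiser of $F_p(t)=\sum_b|t-Z_b|^p$. These minimisers commute with translation and scaling, so here we may take $\mu=0$ and $r=1$. When $p<1$, the function $F_p$ is strictly concave on each interval free of data points. Every minimiser is then a data point.

\subsection{Deterministic robustness}

Theorem~4.2 of \cite{M} states that $\hat t_p$ has breakdown point $1/2$ and a robustness constant bounded in terms of $p$ and $\varepsilon$. The proof there uses the inequality $\sum|Z_b|^p\le\sum|Z_b-t|^p$ over the bad blocks, which fails when they all sit at $t\ne0$. The statement is nevertheless true. We prove it by applying the standard triangle-inequality argument for geometric medians \cite{LR,Y} to the metric $|x-y|^p$.

\begin{theorem}[Robustness of block-$L_p$ estimators]\label{thm:Lp}
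Let $Q=(g-1)/(g-k)$. For every $B\ge1$, $\varepsilon\in[0,1/2)$ and $p\in(0,1]$,
\[
 C_B(\hat t_p,\varepsilon)\le1+2Q^{1/p}
 \le1+2\Bigl(\frac{1-\varepsilon}{1-2\varepsilon}\Bigr)^{1/p}.
\]
In particular, $C(\hat t_p,\varepsilon)$ is finite and the breakdown point is $1/2$.
\end{theorem}

\begin{proof}
Let $s\le1$ be the largest good block mean, and suppose that $s+u$ is a minimiser with $u>0$. On moving from $s$ to $s+u$, the term of the block defining $s$ changes by $u^p$. Each other good term changes by at least $u^p-2^p$. Each bad term changes by at least $-u^p$, by the triangle inequality. Therefore
\[
 0\ge F_p(s+u)-F_p(s)\ge(g-k)u^p-(g-1)2^p,
\]
so $u\le2Q^{1/p}$. The other side is symmetric. Finally, $k\le\varepsilon B$ gives $Q\le g/(g-k)\le(1-\varepsilon)/(1-2\varepsilon)$.
\end{proof}

As soon as two blocks may be corrupted, this bound grows exponentially in $1/p$. So does the true constant, at the same exponential rate.

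\begin{theorem}[Divergence for small $p$]\label{thm:div}
Fix $B$ and $\varepsilon<1/2$ with $k\ge2$. Then $\lim_{p\downarrow0}C_B(\hat t_p,\varepsilon)^p=Q>1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:Lp} gives $C_B(\hat t_p,\varepsilon)^p\le3^pQ$. For the lower bound, place the good blocks at $j/g$, $1\le j\le g$, and the bad blocks at the point $M>0$ defined by
\[
 M^p=\frac{(g-1)g^{-p}}{g-k2^{-p}}.
\]
As $p\downarrow0$ we have $M^p\to Q>1$, so $M\ge2$ for small $p$. For every $j$ we then get
\[
 F_p(j/g)\ge(g-1)g^{-p}+k(M/2)^p=gM^p>F_p(M).
\]
Hence $\hat t_p=M$ and $C_B(\hat t_p,\varepsilon)^p\ge M^p\to Q$.
\end{proof}

\subsection{Failure of oracle equivalence under separation}

The trimmed oracle of \cite{M} is the midpoint of a shortest interval containing $g$ block means. Theorem~5.2 there assumes that all bad blocks are at distance at least $r+\Delta$ from $\mu$, with $\Delta>0$. It asserts that, for all sufficiently small $p$, every $\hat t_p$ is an oracle solution and has error at most $r/(1-\varepsilon)$.

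Take $\mu=0$, $r=\Delta=1$, $\varepsilon=2/5$ and
\[
 Z=(-1,0,1,M,M),\qquad M>3.
\]
The unique shortest interval containing three entries is $[-1,1]$, so the oracle returns $0$. As $p\downarrow0$, we have $F_p(M)\to3$, while $F_p(-1)$, $F_p(0)$ and $F_p(1)$ all tend to $4$. Thus $\hat t_p=M$ for all sufficiently small $p$, and both assertions fail.

The same data contradict the bound on local minimisers in \cite[Theorem~5.3]{M}. For each $p<1$,
\[
 F_p(M+x)-F_p(M)=2|x|^p+O(|x|)\qquad(x\to0),
\]
so $M$ is a strict local minimiser, however large it is.

\section{Conclusion}

The lower bound $1/(1-2\varepsilon)$ does not hold throughout the convex class. The identity $E_B=r+d$ determines exactly when it holds, and in those cases the constant is infinite. Median-of-means remains extremal in a precise sense: no estimator, convex or otherwise, improves on its constant $1$, and no other estimator in the convex class has a finite constant at every contamination level below $1/2$. The block-$L_p$ estimators keep the breakdown point $1/2$, but their constants diverge as $p\downarrow0$ once two blocks may be corrupted. We have not examined the probabilistic and high-dimensional statements of \cite{M}; those derived from oracle equivalence need to be reconsidered.

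\end{document}
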